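# On lower bounds for the structured condition number of rational matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the structured condition number $\kappa^{\mathbb S}$ of a simple eigenvalue of a T-even, T-odd or T-palindromic rational matrix function can fall below the unstructured condition number $\kappa$. For fixed scalar weights, normalized condition numbers and eigenvalues outside an explicit finite set, we prove that $\kappa^{\mathbb S}\ge C\kappa^\theta$ with $C>0$ independent of the matrix size. We compute the best exponent $\theta$ for every size $n\ge2$. Its possible values are $1$ and the rational numbers in $[0,2/3)$. For matrix polynomials and for T-palindromic functions it is $1/2$ or $1$. For T-even and T-odd functions of size $n\ge2$ we also prove a dichotomy. Either clearing denominators increases the structured condition numbers by at most a constant factor, or no conversion to T-even or T-odd matrix polynomials that is holomorphic in the coefficients achieves this.

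**Keywords:** rational matrix function, matrix polynomial, structured condition number, linearization.

**AMS subject classification:** 15A18, 15A22, 65F15, 65F35.

## 1. Introduction

This paper concerns the sensitivity of a simple eigenvalue $\lambda$ of the problem $G(z)x=0$ for an $n\times n$ rational matrix function (RMF)

$$G(z)=\sum_{k=0}^d z^kA_k+\sum_{j=1}^m w_j(z)E_j. \tag{1.1}$$

The $w_j$ are nonzero scalar rational functions, and we call $1,z,\dots,z^d,w_1,\dots,w_m$ the *weights*. If $m=0$, then (1.1) is a matrix polynomial $P(z)$ of degree $d$, whose leading coefficient is allowed to vanish. We consider the structures in Table 1.

| Structure | Condition on $A_k$ | Conditions on $w_j$ and $E_j$ |
|---|---|---|
| T-even | $A_k^T=(-1)^kA_k$ | $w_j(-z)=\pm w_j(z)$, $E_j^T=\pm E_j$ |
| T-odd | $A_k^T=(-1)^{k+1}A_k$ | $w_j(-z)=\pm w_j(z)$, $E_j^T=\mp E_j$ |
| T-palindromic | $A_k^T=A_{d-k}$ | $w_j(z)=z^dw_j(1/z)$, $E_j^T=E_j$ |

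*Table 1: The three structures. The signs may depend on $j$.*

The structured condition number $\kappa^{\mathbb S}$ never exceeds the unstructured one, $\kappa$. We ask how small it can be when $\kappa$ is given. The following examples show two different behaviours. In both, $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $\epsilon\downarrow0$. The right and left eigenvectors are multiples of $(-\epsilon,1)^T$ and $(\epsilon,1)^T$, and the values follow from (2.2) and (2.4) below.

**Example 1.** The T-odd pencil $\epsilon^3J+z\operatorname{diag}(1,-\epsilon^2)$ has the eigenvalue $\epsilon^2$, with
$$\kappa\sim\frac1{2\epsilon^2},\qquad \kappa^{\mathbb S}\sim\frac1\epsilon .$$

**Example 2.** Put $\lambda=\sqrt{1+\epsilon}$. The T-even RMF
$$G(z)=\operatorname{diag}(1,-\epsilon^2)+zJ+\frac{z}{z^2-1}\Big(\frac{\epsilon^2}{\lambda}-\epsilon\Big)J$$
has the eigenvalue $\lambda$, with
$$\kappa\sim\frac1{4\epsilon},\qquad \kappa^{\mathbb S}\to\frac34 .$$
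For the T-even cubic $(z^2-1)G(z)$, the structured condition number of $\lambda$ is asymptotic to $1/(2\epsilon)$.

Structured condition numbers of matrix polynomials were studied by Bora [3] and by Adhikari, Alam and Kressner [1]. Kalita, Prajapati and Sharma [7] carried the analysis over to (1.1). They studied when $\kappa^{\mathbb S}=\kappa$, and gave expressions and estimates for $\kappa^{\mathbb S}$. For the structures in Table 1, these results involve the number $c=(1-|x^Ty|^2)^{1/2}$ formed from the unit eigenvectors. Since $c$ can be arbitrarily small, they allow $\kappa^{\mathbb S}/\kappa$ to be arbitrarily small.

For well-scaled matrix polynomials, [1] shows that a suitable structured linearization retains a small structured condition number; see [5] for related backward error results. Structured linearizations of RMFs are constructed in [2, 4].

We start from the first-order formulas of [3, 7, 8] and add one observation: a small value of $c$ also restricts the denominator $y^*G'(\lambda)x$ of both condition numbers. This leads to three results.

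1. For every choice of weights, we find the best exponent in a bound $\hat\kappa^{\mathbb S}\ge C\hat\kappa^\theta$ between the normalized condition numbers (Theorem 3.3). Finitely many eigenvalue locations must be excluded.
2. For matrix polynomials, the square-root behaviour of Example 1 is the extreme case. Every nonzero simple eigenvalue of a T-even or T-odd polynomial, of any size and any degree $d\ge1$, satisfies
$$\kappa\le2\kappa^{\mathbb S}\big(1+\|P\|\kappa^{\mathbb S}\big).$$
Theorem 3.5 gives a sharp form of this inequality. Theorem 3.7 treats T-palindromic polynomials of odd degree.
3. We characterize the T-even and T-odd weights for which the loss in Example 2 is unavoidable when $n\ge2$ (Theorem 3.9). The result covers conversions to T-even or T-odd polynomials of any size and degree, provided that they depend holomorphically on the coefficients.

The closest analogue known to us is Rump's square-root bound for circulant linear systems [9]. We know of no earlier bounds of this kind for the eigenvalue problems in Table 1.

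Section 2 contains the definitions and two lemmas. All the main results are proved in Section 3.

## 2. Preliminaries

For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. We identify $G$ with its tuple of coefficients. As in [7], $\|G\|$ is the largest norm of a coefficient. A *class* $\mathbb S$ consists of all RMFs, of all sizes, with given weights and a given structure from Table 1.

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, $C$ depends only on the class.

$$\textbf{Assumption: }\ \lambda\in\mathbb C\text{ is not a pole of any weight and is a simple zero of }\det G. \tag{2.1}$$

Let $x,y$ be unit vectors with $G(\lambda)x=0$ and $y^*G(\lambda)=0$, and put $c=(1-|x^Ty|^2)^{1/2}$. By Jacobi's formula, a zero of $\det G$ is simple exactly when the kernel is one-dimensional and $y^*G'(\lambda)x\ne0$. The derivative of $\lambda$ in the direction $\Delta G$ is then $-y^*\Delta G(\lambda)x/y^*G'(\lambda)x$.

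**Definition 2.1.** Put $\alpha=\sum_k|\lambda|^k+\sum_j|w_j(\lambda)|$. The structured and unstructured condition numbers are

$$\kappa^{\mathbb S}(\lambda,G)=\max_{\Delta G\in\mathbb S,\ \|\Delta G\|\le1}\frac{|y^*\Delta G(\lambda)x|}{|y^*G'(\lambda)x|},\qquad \kappa(\lambda,G)=\frac{\alpha}{|y^*G'(\lambda)x|}. \tag{2.2}$$

Their ratio and their normalized versions are
$$\rho=\frac{\kappa^{\mathbb S}}\kappa,\qquad \hat\kappa^{\mathbb S}=\frac{\|G\|\,\kappa^{\mathbb S}}{1+|\lambda|^2},\qquad \hat\kappa=\frac{\|G\|\,\kappa}{1+|\lambda|^2}.$$

The numbers (2.2) are those of [7]. The normalized versions measure perturbations relative to $\|G\|$ and eigenvalue changes in the chordal metric.

**Remark.** The question does not arise for the other structures in [7]. Symmetric RMFs have $\kappa^{\mathbb S}=\kappa$. A skew-symmetric RMF has no eigenvalue satisfying (2.1), because its determinant is zero or a square. For structures defined by conjugate transposition, every perturbation is $\Delta_1+i\Delta_2$ with structured $\Delta_1,\Delta_2$ of no larger norm, so $\kappa\le2\kappa^{\mathbb S}$.

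The members of a class are exactly the functions

$$G(z)=\sum_i f_i(z)S_i+\sum_j g_j(z)K_j,\qquad S_i^T=S_i,\quad K_j^T=-K_j. \tag{2.3}$$

For a T-even class, the $f_i$ are the even weights and the $g_j$ are the odd weights. For a T-odd class the roles are exchanged. For a T-palindromic class, split $A_k$, $k<d/2$, into its symmetric and skew-symmetric parts. The $g_j$ are then the functions $z^k-z^{d-k}$. The $f_i$ are the functions $z^k+z^{d-k}$, the $w_j$, and $z^{d/2}$ if $d$ is even. In every case $\|S_i\|,\|K_j\|\le\|G\|$.

In view of the remark, we assume throughout that both sums in (2.3) are nonempty. Put
$$\alpha_+=\sum_i|f_i(\lambda)|,\qquad \alpha_-=\sum_j|g_j(\lambda)|,\qquad \eta=\frac{\alpha_+}{\alpha}.$$

We use the following result of Karow [8], which is also stated in [7]. As $A$ ranges over the complex symmetric matrices of norm at most $1$, the number $y^*Ax$ fills the closed unit disc. For complex skew-symmetric matrices it fills the closed disc of radius $c$ about $0$.

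**Lemma 2.2** (cf. [3, 7]). *For T-even and T-odd classes,*
$$\kappa^{\mathbb S}=\frac{\alpha_++c\alpha_-}{|y^*G'(\lambda)x|}. \tag{2.4}$$
*For all three structures,*
$$\tfrac13(c+\eta)\le\rho\le c+\eta. \tag{2.5}$$

*Proof.* In a T-even or T-odd class the coefficients vary independently, so Karow's result gives (2.4). In any class, perturbing only the $S_i$, or only the $K_j$, gives the lower bound in
$$\max\{\alpha_+,c\alpha_-\}\le\rho\alpha\le\alpha_++c\alpha_-.$$
The triangle inequality gives the upper bound. Since $\alpha_\pm\le\alpha\le\alpha_++\alpha_-$, we obtain $\rho\le c+\eta$ and $(c+\eta)\alpha\le2\alpha_++c\alpha_-\le3\rho\alpha$. ∎

In the T-odd case, (2.4) attaches $c$ to the even powers of $|\lambda|$. The T-odd formula printed in [7] attaches it to the odd powers, and we do not use that formula.

The next lemma is the source of the square root.

**Lemma 2.3.** *Let $S^T=S$ and $K^T=-K$, and suppose that $(S+K)x=0$ and $y^*(S+K)=0$ for unit vectors $x,y$. Then $|y^*Sx|\le c^2\|S\|$.*

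*Proof.* Let $u$ be a unimodular multiple of $\bar y$ with $u^*x=|x^Ty|$. Since $x^TKx=u^TKu=0$, the hypotheses give $x^TSx=u^TSu=0$. Therefore
$$2|y^*Sx|=|(x-u)^TS(x-u)|\le\|S\|\,\|x-u\|^2=2\|S\|(1-|x^Ty|)\le2c^2\|S\|.\qquad∎$$

## 3. Lower bounds for the structured condition number

Let $V_+$ and $V_-$ be the linear spans of the $f_i$ and of the $g_j$. Near a point $z_0\in\mathbb C\cup\{\infty\}$ we use the coordinate $t=z-z_0$, or $t=1/z$ if $z_0=\infty$. The coordinate of $\lambda$ is denoted by $\tau$.

Let $\nu_0(V_\pm)<\nu_1(V_\pm)$ be the two smallest orders of vanishing at $z_0$ that occur among the nonzero elements of $V_\pm$. Poles have negative order, and $\nu_1(V_\pm)=\infty$ if $\dim V_\pm=1$. Put
$$r=\nu_0(V_+)-\nu_0(V_-).$$

We call $z_0$ *critical* if $r>0$, that is, if the weights of the skew-symmetric coefficients dominate near $z_0$. Every critical point is a zero of some $f_1/g_j$, so there are only finitely many. At a critical point define

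$$s=\min\{2r,\ \nu_1(V_+)-\nu_0(V_+),\ \nu_1(V_-)-\nu_0(V_-)\},\qquad \theta(z_0)=\frac{s-1}{r+s-1}. \tag{3.1}$$

The *exponent* $\theta$ of the class is the least of the numbers $\theta(z_0)$. If there is no critical point, we put $\theta=1$.

For a given $z_0$, choose $f\in V_+$ and $g\in V_-$ of least order. Put $h=f/g$, which has order $r$. Let $\tilde G=G/g$ if $z_0$ is critical, and $\tilde G=G/f$ otherwise. We regard $h$ and $\tilde G$ as functions of $t$.

**Lemma 3.1.** *Every $z_0$ has a neighbourhood, depending only on the class, in which all eigenvalues satisfying (2.1) obey*
$$\hat\kappa\asymp\frac{\|G\|}{|y^*\tilde G'(\tau)x|}\gtrsim1. \tag{3.2}$$
*If $z_0$ is not critical, then $\rho\asymp1$ there. If $z_0$ is critical and $\tau\neq0$, then*
$$\rho\asymp c+|\tau|^r,\qquad \hat\kappa^{-1}\lesssim\rho^{(r+s-1)/r}. \tag{3.3}$$

*Proof.* Near $z_0$ we have $\alpha_+\asymp|f(\lambda)|$, $\alpha_-\asymp|g(\lambda)|$, $\alpha\asymp\alpha_++\alpha_-$ and $|dz/dt|\asymp1+|\lambda|^2$. Together with $G(\lambda)x=0$, this gives the first relation in (3.2). The weights of $\tilde G$ are holomorphic at $t=0$, so $\|\tilde G'\|\lesssim\|G\|$, which gives the second.

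Moreover, $\eta\asymp1$ if $r\le0$, and $\eta\asymp|\tau|^r$ if $r>0$. The two descriptions of $\rho$ now follow from (2.5).

It remains to prove the last inequality. Let $z_0$ be critical and $\|G\|=1$, and write
$$\tilde G=\tilde K+h\tilde S,\qquad \tilde K=\sum_j\frac{g_j}{g}K_j,\qquad \tilde S=\sum_i\frac{f_i}{f}S_i.$$
Subtracting a suitable multiple of $g$ from $g_j$ leaves either zero or a function of order at least $\nu_1(V_-)$. Hence $g_j/g$ is a constant plus $O(t^s)$, and the same holds for $f_i/f$. Consequently
$$\|\tilde K'\|\lesssim|t|^{s-1},\qquad \|\tilde S'\|\lesssim|t|^{s-1},\qquad \|\tilde S\|\lesssim1.$$

The matrix $\tilde K'(\tau)$ is skew-symmetric, so $|y^*\tilde K'(\tau)x|\le c\|\tilde K'(\tau)\|$. Since $h(\tau)\ne0$, Lemma 2.3 gives $|y^*\tilde S(\tau)x|\lesssim c^2$. From $\tilde G'=\tilde K'+h\tilde S'+h'\tilde S$ we obtain
$$|y^*\tilde G'(\tau)x|\lesssim c|\tau|^{s-1}+|\tau|^{r+s-1}+c^2|\tau|^{r-1}.$$
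Now use $c\lesssim\rho$ and $|\tau|\lesssim\rho^{1/r}$. The first two terms are $O(\rho^{(r+s-1)/r})$. The third is $O(\rho^{(3r-1)/r})$, and $\rho^{(3r-1)/r}\le\rho^{(r+s-1)/r}$ because $s\le2r$ and $\rho\le1$. ∎

The following family shows that this estimate is sharp. It also gives the obstruction in Section 3.3.

Let $z_0$ be critical and $n\ge2$. Choose $\hat f\in V_+$ and $\hat g\in V_-$, possibly zero, such that $\psi=\hat f/f$ and $\chi=\hat g/g$ vanish at $t=0$. Define

$$G_{a,b}=\begin{bmatrix}f&ag+\hat g\\-ag-\hat g&bf+\hat f\end{bmatrix}\oplus fI_{n-2}. \tag{3.4}$$

We fix expansions of $f,\hat f,g,\hat g$ in the $f_i$ and $g_j$. Then $G_{a,b}\in\mathbb S$ has coefficients that are affine in $(a,b)$, and $\|G_{a,b}\|\asymp1$ for small $a,b$.

**Lemma 3.2.** *For small complex $\gamma$ and $\tau\ne0$, put*
$$a=\gamma h(\tau)-\chi(\tau),\qquad b=-\gamma^2-\psi(\tau),\qquad D=2\gamma\chi'(\tau)-2\gamma^2h'(\tau)+h(\tau)\psi'(\tau).$$
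*If $D\ne0$, then the point $\lambda$ with coordinate $\tau$ is an eigenvalue of $G_{a,b}$ satisfying (2.1), and*
$$\hat\kappa\asymp\frac1{|D|},\qquad \hat\kappa^{\mathbb S}\asymp\frac{|\gamma|+|\tau|^r}{|D|}. \tag{3.5}$$
*Regarded locally as a function of $(a,b)$, its coordinate satisfies $\partial\tau/\partial b=-h(\tau)/D$.*

*Proof.* We have
$$\tilde G_{a,b}(\tau)=h(\tau)\left(\begin{bmatrix}1&\gamma\\-\gamma&-\gamma^2\end{bmatrix}\oplus I_{n-2}\right).$$
The kernels of this matrix and of its transpose are spanned by $x_0=(-\gamma,1,0,\dots,0)^T$ and $u_0=(\gamma,1,0,\dots,0)^T$. Direct multiplication gives
$$u_0^T\tilde G_{a,b}'(\tau)x_0=D,\qquad u_0^T(\partial_b\tilde G_{a,b})(\tau)x_0=h(\tau),\qquad c=\frac{2|\gamma|}{1+|\gamma|^2}.$$
The assertions follow from Lemma 3.1 and the first-order perturbation formula. ∎

**Theorem 3.3.** *Let $\mathbb S$ be a T-even, T-odd or T-palindromic class with exponent $\theta$. There is a constant $C>0$, depending only on the class, such that*
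$$\hat\kappa^{\mathbb S}(\lambda,G)\ge C\,\hat\kappa(\lambda,G)^{\theta}$$
*for all $G\in\mathbb S$ and all noncritical $\lambda$ satisfying (2.1).*

*If $\theta<1$, then for every $n\ge2$ there is a sequence of such pairs $(G,\lambda)$ of size $n$ along which $\hat\kappa\to\infty$ and $\hat\kappa^{\mathbb S}\asymp\hat\kappa^\theta$.*

*Proof.* Cover the Riemann sphere by finitely many neighbourhoods from Lemma 3.1. In a neighbourhood of a noncritical point, $\hat\kappa^{\mathbb S}\asymp\hat\kappa$. In a neighbourhood of a critical point, (3.3) gives
$$\hat\kappa^{\mathbb S}=\rho\hat\kappa\gtrsim\hat\kappa^{1-r/(r+s-1)}=\hat\kappa^{\theta(z_0)}.$$
Since $\hat\kappa\gtrsim1$, the lower bound follows.

For sharpness, take a critical point with $\theta(z_0)=\theta$. If $s=2r$, choose $\hat f=\hat g=0$. If $s<2r$, then (3.1) allows us to choose one of $\psi,\chi$ of order exactly $s$ and the other equal to zero. Put $\gamma=\tau^r$. In both cases $|D|\asymp|\tau|^{r+s-1}$. As $\tau\to0$, Lemma 3.2 gives
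$$\hat\kappa\asymp|\tau|^{-(r+s-1)},\qquad \hat\kappa^{\mathbb S}\asymp|\tau|^{-(s-1)}.\qquad∎$$

Critical eigenvalues must be excluded. If a critical point satisfies (2.1), then all the $f_i$ vanish there and $G(\lambda)$ is skew-symmetric. Hence $c=\eta=0$ and $\kappa^{\mathbb S}=0$.

### 3.1. T-even and T-odd structures

At $0$ and $\infty$, even functions have even order and odd functions have odd order. At these two points, therefore, $r$ is odd and the differences $\nu_1-\nu_0$ are at least $2$. In particular, $r=1$ gives $s=2$ and $\theta(z_0)=1/2$.

**Corollary 3.4.** *The exponent of every class is $1$ or a rational number in $[0,2/3)$. Each of these values occurs for a T-even class with $d=2$ and $m\le2$. For T-even matrix polynomials of even degree $d\ge2$ the exponent is $1$. For all other T-even or T-odd matrix polynomials with $d\ge1$ it is $1/2$.*

*Proof.* The first claim follows from $1\le s\le2r$. For polynomial weights, $r=0$ except at $0$ and $\infty$, where $r=\pm1$. These two points are critical exactly when the structure requires $A_0$ and $A_d$, respectively, to be skew-symmetric. This proves the claims about polynomials.

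Every rational number in $[0,2/3)$ can be written as $(s-1)/(r+s-1)$ with integers $1\le s\le2r$. Take the T-even class with $d=2$ and
$$w_1(z)=\frac z{(z^2-1)^{r+s}},\qquad w_2(z)=\frac1{(z^2-1)^s}.$$
Its only critical points are $\pm1$. There the two smallest orders are $-s,0$ in $V_+$ and $-r-s,0$ in $V_-$. Thus (3.1) gives the required value. ∎

For matrix polynomials there is a sharp inequality that does not involve the degree.

**Theorem 3.5.** *Let $P$ be a T-even or T-odd matrix polynomial of degree $d\ge1$, and let $\lambda\ne0$ be a simple eigenvalue. Put $\sigma=\|P\|\kappa^{\mathbb S}(\lambda,P)$. Then*
$$\frac{\kappa(\lambda,P)}{\kappa^{\mathbb S}(\lambda,P)}\le1+\sigma+\sqrt{1+\sigma^2}. \tag{3.6}$$
*In particular, $\kappa\le2\kappa^{\mathbb S}(1+\|P\|\kappa^{\mathbb S})$. For every $\sigma_0\ge1/\sqrt8$ there is a sequence of examples, of increasing degree, along which $\sigma\to\sigma_0$ and the two sides of (3.6) have the same limit.*

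*Proof.* We may assume that $\|P\|=1$. The reversal $z^dP(1/z)$ is again T-even or T-odd, and passing to its eigenvalue $1/\lambda$ divides both condition numbers by $|\lambda|^2$. So we may also assume that $t:=|\lambda|\le1$.

There is nothing to prove if $\kappa/\kappa^{\mathbb S}\le2$. This covers T-even $P$, for which $\alpha_+\ge\alpha_-$. Let $P$ therefore be T-odd with $\kappa/\kappa^{\mathbb S}>2$. By (2.4),
$$\frac\kappa{\kappa^{\mathbb S}}=1+\frac1T,\qquad\text{where}\quad \beta=\frac{\alpha_+}{\alpha_-},\quad T=\frac{c+\beta}{1-c}<1.$$
Put
$$p_j(t)=1+t^2+\dots+t^{2j-2},\qquad \phi(t)=\frac{2t}{1-t^2},\qquad k=\lceil d/2\rceil,\qquad l=\lfloor d/2\rfloor+1.$$
Then $\alpha_+=tp_k$ and $\alpha_-=p_l$. We claim that
$$\frac{p_k'}{p_k}\le\frac{p_l'}{p_l}\le\phi(\beta). \tag{3.7}$$

The number $tp_j'/p_j$ is the mean of $0,2,\dots,2j-2$ with weights $1,t^2,\dots,t^{2j-2}$, so it increases with $j$. This gives the first inequality. If $d$ is odd, then $\beta=t<1$, and the second follows from $p_j'/p_j\to\phi(t)$.

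If $d$ is even, then $l=k+1$. Put $q=t^2$. Since $p_{k+1}^2-qp_k^2=p_{2k+1}$, we have $\phi(\beta)=2tp_kp_{k+1}/p_{2k+1}$. Summing geometric series gives
$$\frac{1-q}{2t}\,\frac{p_{k+1}'}{p_{k+1}}=1-q^k\frac{k+1}{p_{k+1}},\qquad \frac{1-q}{2t}\,\phi(\beta)=1-q^k\frac{p_{k+1}+qp_k}{p_{2k+1}}.$$
By the Cauchy–Schwarz inequality and $p_k/k\ge p_{k+1}/(k+1)$,
$$p_{2k+1}=\sum_{j=0}^kq^{2j}+q\sum_{j=0}^{k-1}q^{2j}\ge\frac{p_{k+1}^2}{k+1}+\frac{qp_k^2}{k}\ge\frac{p_{k+1}}{k+1}(p_{k+1}+qp_k).$$
This proves (3.7) for $t<1$. The case $t=1$ follows by continuity.

Now write $P(z)=K(z)+zS(z)$, where $K(z)=\sum z^{2j}A_{2j}$ is skew-symmetric and $S(z)=\sum z^{2j}A_{2j+1}$ is symmetric. Applying Karow's bound, Lemma 2.3 and (3.7) to $P'=K'+zS'+S$ gives
$$|y^*P'(\lambda)x|\le cp_l'+tp_k'+c^2p_k\le\phi(\beta)(c\alpha_-+\alpha_+)+c^2\alpha_-.$$
Divide by $c\alpha_-+\alpha_+$. Since $\phi'\ge2$ on $[0,1)$ and $\beta+c\le T$, we obtain
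$$\frac1\sigma\le\phi(\beta)+c\le\phi(T).$$
Hence $1/T\le\sigma+\sqrt{1+\sigma^2}$, which is (3.6).

For sharpness, choose $t\in(0,1/\sqrt2]$ with $1/\phi(t)=\sigma_0$. For $k\ge2$, the scalar T-odd polynomial $z(p_k(z)-p_k(t))$ has norm $1$ and the simple eigenvalue $t$. Here $c=0$, so
$$\frac{\kappa}{\kappa^{\mathbb S}}=1+\frac1t=1+\sigma_0+\sqrt{1+\sigma_0^2},\qquad \sigma=\frac{p_k(t)}{p_k'(t)}\longrightarrow\sigma_0.\qquad∎$$

### 3.2. T-palindromic structure

For this structure, rational weights produce no new exponents.

**Corollary 3.6.** *A T-palindromic class has exponent $1/2$ if $d$ is odd and no $w_j$ has a pole at $-1$. In that case $-1$ is the only critical point. Every other T-palindromic class has exponent $1$.*

*Proof.* The $g_j$ are polynomials of degree at most $d$, and $1+z^d\in V_+$. So $0$ and $\infty$ are not critical, and all the $f_i$ must vanish at any other critical point. For even $d$ this is impossible, because $z^{d/2}\in V_+$. For odd $d$, the function $z^{(d-1)/2}(1+z)\in V_+$ leaves only the point $-1$.

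Let $d$ be odd and substitute $z=-e^t$. Multiplication by $e^{-dt/2}$ turns the elements of $V_+$ into odd functions of $t$ and those of $V_-$ into even functions. Also $\nu_0(V_-)=0$ at $-1$. Thus $-1$ is critical exactly when no $w_j$ has a pole there, and then $r=1$ and $s=2$. ∎

For polynomials, the dependence on the degree can be found up to an absolute constant.

**Theorem 3.7.** *There is an absolute constant $C$ such that every simple eigenvalue $\lambda\neq-1$ of a T-palindromic matrix polynomial $P$ of odd degree $d$ satisfies*
$$\kappa\le C\kappa^{\mathbb S}\big(1+d\,\|P\|\kappa^{\mathbb S}\big).$$
*The factor $d$ cannot be replaced by one that is $o(d)$, even for $n=2$.*

*Proof.* All implied constants in this proof are absolute. Assume that $\|P\|=1$. If $\lambda=0$, then $\eta=1$ and (2.5) suffices. Otherwise write $\lambda=-e^\tau$ with $\tau=\xi+i\zeta$ and $|\zeta|\le\pi$. Let $\mu$ run through the $k=(d+1)/2$ numbers $\frac12,\frac32,\dots,\frac d2$. Then
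$$\eta=\frac{\sum_\mu|\sinh\mu\tau|}{\sum_\mu\cosh\mu\xi},\qquad |\sinh\mu\tau|^2=\sinh^2\mu\xi+\sin^2\mu\zeta.$$
We first show that
$$\eta\gtrsim\min\{1,d|\tau|\}. \tag{3.8}$$

If $d|\xi|\ge1$, then the terms with $\mu\ge d/4$ make up at least half of the denominator, so $\eta\ge\frac12\tanh\frac14$.

If $d|\xi|<1$, then the denominator is $\asymp d$ and $\sum|\sinh\mu\xi|\gtrsim d^2|\xi|$. For $|\zeta|\le\pi/(2k)$ we also have $\sum|\sin\mu\zeta|\gtrsim d^2|\zeta|$. For larger $|\zeta|$,
$$\sum_\mu|\sin\mu\zeta|\ge\sum_\mu\sin^2\mu\zeta=\frac k2-\frac{\sin2k\zeta}{4\sin\zeta}\ge\frac k4.$$
Indeed, either $|\sin\zeta|\ge1/k$, or $|\zeta|\ge\pi-\pi/(2k)$ and the quotient, extended by continuity, is nonpositive. This proves (3.8).

If $d|\tau|\ge1$, then $\rho\gtrsim1$ by (2.5) and (3.8), and we are done. Let $0<d|\tau|<1$. We can write $\tilde P(t):=e^{-dt/2}P(-e^t)=K(t)+tS(t)$ with
$$K(t)=2\sum_\mu\cosh(\mu t)K_\mu,\qquad S(t)=2\sum_\mu\frac{\sinh\mu t}{t}S_\mu.$$
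Up to sign, $K_\mu$ and $S_\mu$ are the skew-symmetric and symmetric parts of $A_{d/2-\mu}$. At $t=\tau$ we have $\|K'\|\lesssim d^3|\tau|$, $\|S\|\lesssim d^2$ and $\|S'\|\lesssim d^4|\tau|$. Lemma 2.3, (2.5) and (3.8) give
$$|y^*\tilde P'(\tau)x|\lesssim cd^3|\tau|+c^2d^2+d^4|\tau|^2\lesssim d^2\rho^2.$$
Since $\kappa\asymp d/|y^*\tilde P'(\tau)x|$, it follows that $\kappa\lesssim d(\kappa^{\mathbb S})^2$.

For sharpness, let $0<\gamma<1$ and $\tau>0$. For every $\mu$ take
$$S_\mu=\operatorname{diag}(1,-\gamma^2),\qquad K_\mu=aJ,\qquad a=\gamma\,\frac{\sum_\mu\sinh\mu\tau}{\sum_\mu\cosh\mu\tau}.$$
Then $-e^\tau$ is an eigenvalue, with the eigenvectors found in Lemma 3.2. As $\tau\to0$,
$$\|P\|\to1,\qquad \eta\to0,\qquad |y^*\tilde P'(\tau)x|\to\frac{2\gamma^2k^2}{1+\gamma^2},\qquad \kappa\to\frac{1+\gamma^2}{k\gamma^2}.$$
By (2.5), $\limsup\rho\le2\gamma/(1+\gamma^2)$, and so $\liminf\kappa/(\kappa^{\mathbb S})^2\ge k/4$. Taking $\gamma$ small makes $\kappa^{\mathbb S}/\kappa$ arbitrarily small as well, which proves the last assertion. ∎

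### 3.3. Conversion to polynomial eigenvalue problems

Fix a T-even or T-odd class and a size $n\ge2$. Let $\mathcal M$ be the set of pairs $(G,\lambda)$ in which $G\in\mathbb S$ has size $n$, $\|G\|<1$, and $\lambda\ne0$ satisfies (2.1). This is a complex manifold, with the free entries of the coefficients of $G$ as local coordinates.

**Definition 3.8.** A *conversion* is a holomorphic map $G\mapsto L_G$ from the ball $\|G\|<1$ of this class into the T-even, or into the T-odd, matrix polynomials of some fixed size and degree $\ell\ge1$. It is *faithful* if there is a constant $C$ such that, for a dense set of pairs in $\mathcal M$, the number $\lambda$ is a simple eigenvalue of $L_G$ and
$$\kappa^{\mathbb S}(\lambda,L_G)\le C\,\kappa^{\mathbb S}(\lambda,G). \tag{3.9}$$
The left side refers to the structure and the monomial weights of $L_G$.

Conversions include all structured linearizations whose entries are affine or polynomial in the coefficients of $G$. They may introduce additional eigenvalues.

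The least common denominator $q$ of the weights is even or odd. Hence *clearing denominators*, $L_G=qG$, is a conversion. We take its degree $\ell$ to be the largest degree of a product of $q$ with a weight.

The next proof uses two standard facts [6]. A holomorphic function defined off a proper analytic subset, and locally bounded near that subset, extends holomorphically across it. The ring of germs of holomorphic functions at a point is a unique factorization domain.

**Theorem 3.9.** *For a T-even or T-odd class and $n\ge2$, the following are equivalent.*

1. *There is a faithful conversion.*
2. *Clearing denominators is faithful.*
3. *Every critical point lies in $\{0,\infty\}$ and has $r=1$.*

*Proof.* Clearly (2) implies (1).

*(3) implies (2).* The products of $q$ with the weights are polynomials without a common zero, and their largest degree is $\ell$. Hence $|q(\lambda)|\alpha\asymp\sum_{k\le\ell}|\lambda|^k$, and so $\kappa(\lambda,qG)\asymp\kappa(\lambda,G)$. The eigenvectors are unchanged. By (2.5), it suffices to prove that $\eta_L\lesssim\eta$, where $\eta_L$ is formed from the weights of $L_G$.

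Away from the critical points, $\eta\gtrsim1\ge\eta_L$. If $0$ is critical, then all the $qf_i$ vanish at $0$, so some $qg_j$ does not. The structure of $L_G$ therefore requires a skew-symmetric constant coefficient. Near $0$ this gives $\eta_L\asymp|\lambda|\asymp\eta$, because $r=1$. The same argument applies to the leading coefficient if $\infty$ is critical.

*(1) implies (3).* Suppose that a faithful conversion exists and that a critical point $z_0$ violates (3). Put $e=1$ if $z_0\in\{0,\infty\}$, and $e=0$ otherwise. Since $r$ is odd at $0$ and $\infty$, in both cases
$$r>2e. \tag{3.10}$$
From now on, implied constants may also depend on the conversion.

Let $\tilde L_G(t)=L_G(z_0+t)$ if $z_0$ is finite, and $\tilde L_G(t)=t^\ell L_G(1/t)$ otherwise. On the part of $\mathcal M$ where $\tau$ is small and nonzero, consider
$$R=\frac{\operatorname{adj}\tilde L_G(\tau)}{(\det\tilde L_G)'(\tau)}.$$
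By density and continuity, $\det\tilde L_G(\tau)=0$ throughout this part of $\mathcal M$. Where the denominator is nonzero, $R=\tilde x\tilde y^*/(\tilde y^*\tilde L_G'(\tau)\tilde x)$ for unit eigenvectors $\tilde x,\tilde y$ of $L_G$. At those points
$$\operatorname{rank}R\le1,\qquad \tilde L_G(\tau)R=R\tilde L_G(\tau)=0,\qquad \partial\tau=-\operatorname{tr}\big(R\,(\partial\tilde L_G)(\tau)\big), \tag{3.11}$$
where $\partial$ is any partial derivative with respect to the coefficients of $G$.

In a T-even or T-odd polynomial, the constant or the linear coefficient is of symmetric type. Apply (2.4) to $L_G$, or to its reversal if $z_0=\infty$. Together with (3.9), this gives
$$|\tau|^e\|R\|\lesssim\frac{\kappa^{\mathbb S}(\lambda,G)}{1+|\lambda|^2} \tag{3.12}$$
on a dense set. The right side is continuous, and the denominator of $R$ vanishes only on a nowhere dense analytic subset. Thus $R$ extends holomorphically across that subset, and (3.11) and (3.12) persist by continuity.

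We now restrict to the family (3.4) with $\hat f=\hat g=0$. Multiplying $f$ and $g$ by a common small constant, we may assume that $\|G_{a,b}\|<1$ for small $a,b$. In Lemma 3.2 we have
$$a=\gamma h(\tau),\qquad b=-\gamma^2,\qquad D=-2\gamma^2h'(\tau).$$
The matrix $N(\tau,\gamma)=\tau^eDR$ is holomorphic for small $\tau,\gamma$ with $\tau\gamma\ne0$. By (3.5) and (3.12),
$$\|N(\tau,\gamma)\|\lesssim|\gamma|+|\tau|^r. \tag{3.13}$$
Hence $N$ extends holomorphically to a neighbourhood of the origin.

Put $\Lambda(t,a,b)=\tilde L_{G_{a,b}}(t)$, which is holomorphic near the origin. Below, $\Lambda$ and its partial derivatives are evaluated at $(\tau,\gamma h(\tau),-\gamma^2)$. By (3.11) and the last assertion of Lemma 3.2,
$$\operatorname{rank}N\le1,\qquad \Lambda N=N\Lambda=0,\qquad \operatorname{tr}(N\Lambda_b)=\tau^eh(\tau).$$
In particular, $N$ is not identically zero.

Divide a nonzero column of $N$ by the greatest common divisor of its entries in the ring of germs at the origin, and call the result $v$. Every column of $N$ is a multiple of $v$ over the field of fractions. The multipliers are holomorphic, because the entries of $v$ have no common factor. Thus $N=vu^T$ with holomorphic vectors $u,v$, and
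$$\Lambda v=0,\qquad u^T\Lambda=0,\qquad u^T\Lambda_bv=\tau^eh.$$

Differentiate $\Lambda v=0$ twice with respect to $\gamma$ and set $\gamma=0$:
$$(h^2\Lambda_{aa}-2\Lambda_b)v+2h\Lambda_av_\gamma+\Lambda v_{\gamma\gamma}=0.$$
Multiplying on the left by $u^T$ and dividing by $h$ gives
$$2\tau^e=u^T\big(h\Lambda_{aa}v+2\Lambda_av_\gamma\big).$$
The vector in parentheses is bounded, so $\|u(\tau,0)\|\gtrsim|\tau|^e$. The same calculation starting from $u^T\Lambda=0$ gives $\|v(\tau,0)\|\gtrsim|\tau|^e$. With (3.13), we obtain
$$|\tau|^{2e}\lesssim\|N(\tau,0)\|\lesssim|\tau|^r.$$
This contradicts (3.10) as $\tau\to0$. ∎

**Remark.** For $d\ge1$, a point $z_0\ne0,\infty$ is critical exactly when some $g_j$ has a pole there whose order exceeds that of any pole of the $f_i$ at $z_0$. This happens in Example 2, so that class has no faithful conversion.

The proof uses (3.9) only for eigenvalues near $z_0$. For $z_0\ne0,\infty$ it even excludes the weaker bound
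$$\kappa^{\mathbb S}(\lambda,L_G)\le C\,\kappa^{\mathbb S}(\lambda,G)^\delta\,\kappa(\lambda,G)^{1-\delta}$$
for every $\delta\in(0,1]$. That bound would replace the right side of (3.13) by its $\delta$-th power, which still contradicts $\|N(\tau,0)\|\gtrsim1$.

## 4. Conclusion

For the structures in Table 1, the largest possible advantage of structured over unstructured conditioning is determined by the two lowest orders of vanishing in each of two spaces of weights. For matrix polynomials and T-palindromic RMFs, the normalized structured condition number of a noncritical simple eigenvalue is at least a constant times the square root of the unstructured one. For T-even RMFs it can remain bounded while the unstructured one tends to infinity. For T-even and T-odd classes with $n\ge2$, if clearing denominators loses an unbounded factor, then so does every holomorphic conversion.

Theorem 3.9 does not cover conversions that use non-holomorphic steps, such as rank decisions or data-dependent scaling. Whether such steps can always retain the structured condition numbers is left open.
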